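\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\xb}{\bar{x}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Second-Order Necessary Conditions without Strong Stationarity for Mathematical Programs with Switching, Complementarity and Disjunctive Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
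\maketitle

\begin{abstract}
We prove a second-order necessary condition with a single Mordukhovich multiplier that holds at every local minimizer of a program with switching or complementarity constraints. Let $\delta$ be the number of active constraint functions minus the rank of their gradients. There are a Fritz John multiplier of Mordukhovich type and a set $E$ of biactive pairs, outside which the multiplier is strongly stationary, such that $|E|$ plus the Morse index of the Lagrangian Hessian is at most $\delta$. The index is taken on the nonconvex cone of all critical directions that leave the pairs in $E$ fixed to first order. It is defined by homology, and on a subspace it counts negative eigenvalues. No constraint qualification is needed. For $\delta=0$ the inequality is strong stationarity together with the strong second-order necessary condition, and it is sharp for every division of $\delta$ between its two terms. Under a local exact penalty the multiplier is normal, and $\delta$ can be lowered to the dimension of the multiplier set. We also give versions for general disjunctive programs.
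\end{abstract}

\noindent\textbf{Keywords} Switching constraints $\cdot$ Complementarity constraints $\cdot$ Second-order necessary conditions $\cdot$ Mordukhovich stationarity $\cdot$ Morse index $\cdot$ Exact penalty

\noindent\textbf{Mathematics Subject Classification} 90C30 $\cdot$ 90C33 $\cdot$ 90C46

\section{Introduction}

Mathematical programs with switching constraints (MPSC) and with complementarity constraints (MPCC) model either-or decisions in control, mechanics and economics. At a point where both functions of a pair vanish, the feasible set splits into branches. Strong ($S$-) multipliers serve all branches at once, but need not exist. Mordukhovich ($M$-) multipliers exist at local minimizers under weak constraint qualifications \cite{FKO,Meh1}. If the active gradients are linearly independent (LICQ), a local minimizer has an $S$-multiplier whose Lagrangian Hessian is nonnegative on the critical cone \cite{Meh2,SS}. The latter property is the strong second-order necessary condition (SSONC).

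Without LICQ, both conclusions can fail. Chen, Liu, Lv and Zhao \cite{CLLZ} recover SSONC for (MPSC) by assuming $S$-stationarity and a constraint qualification based on feasible arcs, and they also study exact penalization. They close by asking for second-order conditions at $M$-stationary points, and for a common treatment of (MPCC) and programs with disjunctive constraints (MPDC). Three approaches to degenerate problems are available. The first lets the multiplier depend on the critical direction \cite{BGYZZ,Gfr}. The second keeps one multiplier and imposes rank assumptions; see \cite{GLY} for (MPCC) and \cite{AHRS} for recent results in nonlinear programming. The third is due to Arutyunov \cite{Aru}. If $\delta$ is the number of active constraints minus the rank of their gradients, then a local minimizer of a nonlinear program has a Fritz John multiplier whose Hessian has at most $\delta$ negative eigenvalues on the critical \emph{subspace}. This theorem has been extended to inclusions in closed sets \cite{AP}, again with a conclusion on a subspace.

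At first order, Harder \cite{Har} derived conditions between $M$- and $S$-stationarity for (MPCC) from convex combinations of branch multipliers. Wang and Biegler \cite{WB} characterize Bouligand stationarity by the existence of an $M$-multiplier on every branch. Closest to our work is Gfrerer's strong $M$-stationarity \cite{Gfr}. When a suitable basis of the active gradients (a working set) exists, it gives a multiplier supported on such a basis, with the signs of $S$-stationarity at every pair whose two gradients both belong to the basis. Counting the omitted gradients shows that at most $\delta$ pairs violate these signs.

We show that the number $\delta$ bounds the failure of $S$-stationarity and the failure of SSONC \emph{together}. At every local minimizer of (MPSC) or (MPCC) there are a Fritz John $M$-multiplier $y$ and a set $E$ of biactive pairs, outside which $y$ is strongly stationary, such that
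\begin{equation}\label{main}
 |E|+\ind(Q_y;\cC_E)\le\delta .
\end{equation}
Here $Q_y$ is the Hessian form of the Lagrangian, $\cC_E$ consists of the critical directions that leave the pairs in $E$ fixed to first order, and $\ind$ is the Morse index of Definition~\ref{def:ind}. The bound does not involve the number of biactive pairs. For instance, a discrete-time control problem with a switching constraint on two controls at each step and $r$ terminal constraints has $\delta\le r$, whatever the number of steps.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{main} without any constraint qualification, with $y$ a multiplier of any prescribed branch (Theorem~\ref{th:main}). To our knowledge this is new even for nonlinear programs, where it carries Arutyunov's bound from the critical subspace to the critical cone.
\item Under a local exact penalty, $y$ can be taken normal and $\delta$ can be replaced by a number not exceeding the dimension of the multiplier set (Theorem~\ref{th:pen}).
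\item For every (MPDC), \eqref{main} holds with a branch multiplier, and its analogue on the critical subspace holds with an $M$-multiplier (Theorems~\ref{th:main} and~\ref{th:weak}).
\item The inequality is sharp, and the Morse index cannot be replaced by an eigenvalue count valid on all branches (Examples~\ref{ex:sharp} and~\ref{ex:eig}).
\item For (MPSC), the first-order failure of $S$-stationarity can be confined to at most $\delta$ pairs that do not depend on the objective (Theorem~\ref{th:core}).
\end{itemize}

Section~\ref{s2} fixes notation, and Section~\ref{s3} proves the topological lemma behind \eqref{main}. Sections~\ref{s4} and~\ref{s5} contain the first- and second-order results. Section~\ref{s6} treats exact penalties.

\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm, $t^+=\max\{t,0\}$, and $A^\circ$ for the polar cone of $A$. The regular and limiting normal cones are $\widehat{\cN}$ and $\cN$. Cones contain $0$ and need not be convex. All problem data are twice continuously differentiable.

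Let $\xb$ be a feasible point of
\begin{equation}\tag{MPSC}
 \min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad G_i(x)H_i(x)=0,\ \ i=1,\dots,l,
\end{equation}
or of (MPCC), which has the additional constraints $G(x)\ge0$ and $H(x)\ge0$. Near $\xb$, both problems have the form
\begin{equation}\tag{MPDC}
 \min f(x)\quad\text{s.t.}\quad F_0(x)\in\cD_0,\qquad F_i(x)\in\cD_i=\cD_{i1}\cup\dots\cup\cD_{im_i},\ \ i\in\cI .
\end{equation}
Here $\cI$ is a finite set of \emph{blocks}, $\cD_0$ and all $\cD_{ij}$ are convex polyhedral cones, and $F=(F_0,(F_i)_{i\in\cI}):\R^n\to\R^q$ satisfies $F(\xb)=0$. Indeed, let $\cI=\{i:G_i(\xb)=H_i(\xb)=0\}$ be the set of biactive pairs and $F_i=(G_i,H_i)$. The two pieces of $\cD_i$ are the coordinate axes of $\R^2$ for (MPSC), and the nonnegative half-axes for (MPCC). The map $F_0$ collects the active inequalities, the equalities and the vanishing function of each remaining pair, and $\cD_0$ is a product of copies of $\R_-$ and $\{0\}$. Any program whose constraint sets are finite unions of polyhedra is locally of the form (MPDC).

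Put $\cD=\cD_0\times\prod_i\cD_i$. A \emph{branch} $\beta$ is a choice of one piece $\cD_{i\beta_i}$ for each $i\in\cI$, and $\cD_\beta=\cD_0\times\prod_i\cD_{i\beta_i}$. Let
\[
 \Gamma=\{y=(\alpha,\lambda)\in\R_+\times\R^q:\ \alpha\nabla f(\xb)+\nabla F(\xb)^\top\lambda=0,\ \lambda_0\in\cD_0^\circ\},
\]
and let $Q_y(d)=d^\top\nabla^2(\alpha f+\lambda^\top F)(\xb)\,d$.

\begin{definition}
A \emph{multiplier} is a nonzero $y\in\Gamma$. It is
\begin{enumerate}
\item[(i)] \emph{normal} if $\alpha=1$; the set of normal multipliers is denoted by $\Lambda$;
\item[(ii)] a \emph{$\beta$-multiplier} if $\lambda\in\cD_\beta^\circ$;
\item[(iii)] an \emph{$M$-multiplier} if $\lambda_i\in\cN_{\cD_i}(0)$ for all $i\in\cI$;
\item[(iv)] an \emph{$S$-multiplier} if its \emph{exceptional set} $\cE(y)=\{i\in\cI:\lambda_i\notin\cD_i^\circ\}$ is empty.
\end{enumerate}
The point $\xb$ is $M$- or $S$-stationary if it has a normal multiplier of that type. It is \emph{$B$-stationary} if $\nabla f(\xb)^\top d\ge0$ whenever $\nabla F(\xb)d\in\cD$.
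\end{definition}

By Farkas' lemma, $\xb$ is $B$-stationary if and only if every branch $\beta$ has a normal $\beta$-multiplier. Local minimizers are $B$-stationary under the tailored Guignard constraint qualification \cite{FKO,Meh1}. For pairs we write $\lambda_i=(\mu_i,\nu_i)$. Then $\cD_i^\circ=\{0\}$ for (MPSC) and $\cD_i^\circ=\R^2_-$ for (MPCC). In both cases
\begin{equation}\label{normal}
 \cN_{\cD_i}(0)=\cD_i^\circ\cup\{(\mu_i,\nu_i):\mu_i\nu_i=0\}.
\end{equation}

The \emph{defect} of $\xb$ is
\[
 \delta=q-\rank\nabla F(\xb).
\]
Thus $\dim\Gamma\le\delta+1$ and $\dim\Lambda\le\delta$. For (MPSC) and (MPCC), $\delta=0$ is the tailored LICQ. The critical cone and the critical subspace are
\[
 \cC=\{d:\nabla F(\xb)d\in\cD,\ \nabla f(\xb)^\top d\le0\},\qquad \widetilde{\cC}=\ker\nabla F(\xb).
\]
For a cone $K\subseteq\cC$ and $E\subseteq\cI$ we put $K_E=\{d\in K:\nabla F_i(\xb)d=0\text{ for all }i\in E\}$.

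Below, $\widetilde H$ is reduced singular homology with coefficients in $\mathbb Z_2$. By the usual convention, $\widetilde H_{-1}(N)\ne0$ if and only if $N=\emptyset$.

\begin{definition}\label{def:ind}
The \emph{Morse index} of a quadratic form $Q$ on a closed cone $K$ is
\[
 \ind(Q;K)=\inf\big\{j\ge0:\ \widetilde H_{j-1}(\{d\in K:Q(d)<0\})\ne0\big\},\qquad\inf\emptyset=\infty .
\]
\end{definition}

\begin{remark}\label{rem:ind}
\begin{enumerate}
\item[(i)] The index is $0$ if and only if $Q\ge0$ on $K$. It is $1$ if and only if the negative set $\{d\in K:Q(d)<0\}$ has at least two path components. It is infinite if this set is nonempty and contractible.
\item[(ii)] If $K$ is a subspace, the negative set deformation retracts onto the unit sphere of the negative eigenspace of $Q|_K$. The index is then the number of negative eigenvalues.
\end{enumerate}
\end{remark}

\section{A topological minimax lemma}\label{s3}

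This section combines two ideas. One is to study the negative directions of a family of quadratic forms as a space over the parameter set, as Agrachev did; see \cite{AL}. The other is the colorful Helly theorem of Lov\'asz \cite{Bar}, in the ``all but $k$ colors'' form of Kalai and Meshulam \cite{KM}.

Fix a closed semialgebraic cone $K\subseteq\cC$, for example $K=\cC$. Fix also a finite nonempty set $\cA_{ij}$ of generators of each cone $\cD_{ij}$, and let $\cA_i=\bigcup_j\cA_{ij}$. For (MPSC) and (MPCC) we use signed coordinate vectors. Define
\[
 \Omega=\Big\{\omega=(w,d)\in\Big(\prod_{i\in\cI}\cD_i\Big)\times K:\ \text{for each }i,\ w_i=0\text{ or }\nabla F_i(\xb)d=0\Big\}.
\]
The sets $\Omega_R=\{\omega\in\Omega:\|\omega\|\le R\}$ are compact and star-shaped.

In this section $y$ ranges over any Euclidean space on which we are given linear maps $y\mapsto\lambda_i(y)$, $i\in\cI$, and $y\mapsto Q_y$, where $Q_y$ is the restriction to $K$ of a quadratic form. Put
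\[
 \varphi(y,\omega)=Q_y(d)-\sum_{i\in\cI}\lambda_i(y)^\top w_i .
\]

\begin{definition}
A finite union of polytopes $\Sigma$ is \emph{admissible of dimension $k$} if it is homeomorphic to a closed $k$-ball or to a $k$-sphere, and for all $R,\eta>0$ there is a continuous map $\Psi:\Omega_R\to\Sigma$ with $\varphi(\Psi(\omega),\omega)\ge-\eta$ on $\Omega_R$.
\end{definition}

\begin{lemma}\label{lem:poly}
A polytope $\Sigma$ is admissible if for every $\omega\in\Omega$ there is $y\in\Sigma$ with $\varphi(y,\omega)\ge0$.
\end{lemma}

\begin{proof}
Finitely many open sets $\{\omega:\varphi(y^s,\omega)>-\eta\}$ with $y^s\in\Sigma$ cover $\Omega_R$. Take a subordinate partition of unity $(\chi_s)$ and put $\Psi=\sum_s\chi_sy^s$. The inequality holds because $\varphi$ is linear in $y$.
\end{proof}

\begin{lemma}\label{lem:top}
Let $\Sigma$ be admissible of dimension $k$ and let $\beta$ be a branch. Then there are $y\in\Sigma$ and $E\subseteq\cI$ such that
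\begin{enumerate}
\item[\rm(a)] $\lambda_i(y)\in\cD_{i\beta_i}^\circ$ for all $i\in\cI$, and $\lambda_i(y)\in\cD_i^\circ$ for $i\notin E$;
\item[\rm(b)] for each $i\in E$ there is $a\in\cA_i$ with $a^\top\lambda_i(y)=0$;
\item[\rm(c)] $|E|+\ind(Q_y;K_E)\le k$.
\end{enumerate}
For {\rm(MPSC)} and {\rm(MPCC)}, {\rm(a)} and {\rm(b)} imply $\lambda_i(y)\in\cN_{\cD_i}(0)$ for all $i\in\cI$.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{normal}. Renumber the pieces so that $\beta_i=1$ for all $i$. For $E\subseteq\cI$, let $X_E$ be the compact set of all $y\in\Sigma$ satisfying (a) and (b). Suppose that (c) fails for every $E$ and every $y\in X_E$. Choose $L>0$ with $|Q_y(d)-Q_{y'}(d)|\le L\|y-y'\|$ for all unit vectors $d\in K$. For $c>0$ put
\[
 N^c(y,E)=\{d\in K_E:\ \|d\|=1,\ Q_y(d)\le-c\}.
\]

\emph{Step 1: filling cycles uniformly.} We claim that for each $c>0$ there is $c'\in(0,c]$ with the following property.
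\begin{quote}
If $y\in\Sigma$, $\dist(y,X_E)\le c'$ and $0\le j\le k-|E|$, then every reduced $(j-1)$-cycle of $N^c(y,E)$ bounds in $N^{c'}(y,E)$.
\end{quote}
For $j=0$ this says that $N^{c'}(y,E)\ne\emptyset$. Fix $E$ with $|E|\le k$ and $\hat y\in X_E$. The compact semialgebraic set $N^{c/2}(\hat y,E)$ has finite-dimensional homology. Since (c) fails, its reduced cycles of degrees $-1,\dots,k-|E|-1$ bound in $\{d\in K_E:\|d\|=1,\ Q_{\hat y}(d)<0\}$. Chains have compact support, so all these cycles bound in $N^{\hat c}(\hat y,E)$ for a single $\hat c\in(0,c/2]$. If $\|y-\hat y\|<\hat c/(2L)$, then
\[
 N^c(y,E)\subseteq N^{c/2}(\hat y,E)\subseteq N^{\hat c}(\hat y,E)\subseteq N^{\hat c/2}(y,E).
\]
Finitely many of these balls cover a neighborhood of $X_E$, and there are finitely many sets $E$. This proves the claim. Define $c_{-1}=1$ and $c_j=(c_{j-1}/2)'$ for $j=0,\dots,k$.

\emph{Step 2: perturbing the sign conditions.} For positive numbers $\varepsilon_i$, $i\in\cI$, let
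\[
 \gamma_{ij}(y)=\max_{a\in\cA_{ij}}a^\top\lambda_i(y)-\varepsilon_i .
\]
Call block $i$ \emph{slack} at $y$ if $\gamma_{ij}(y)<0$ for all $j$. Otherwise take the first $j$ with $\gamma_{ij}(y)\ge0$. Call the block \emph{tight} if this number is zero and \emph{violated} if it is positive. Consider the continuous function
\[
 w_i(y)=\sum_j\Big(\prod_{j'<j}\big(-\gamma_{ij'}(y)\big)^+\Big)\sum_{a\in\cA_{ij}}\big(a^\top\lambda_i(y)-\varepsilon_i\big)^+a .
\]
It vanishes unless block $i$ is violated. In that case exactly one $j$ contributes, so $w_i(y)\in\cD_i$ and $\lambda_i(y)^\top w_i(y)>0$. In particular, being violated is an open condition. So is being slack.

Let $T(y)$ be the set of blocks that are not slack at $y$. Let $X$ be the closed set of points of $\Sigma$ at which no block is violated. We choose $\varepsilon$ such that
\begin{enumerate}
\item[(i)] for all $E$ and all choices $a_i\in\cA_i$, the set $\{y\in\Sigma:a_i^\top\lambda_i(y)=\varepsilon_i,\ i\in E\}$ is empty or has dimension at most $k-|E|$;
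\item[(ii)] $\dist(y,X_{T(y)})\le c_k$ for all $y\in X$.
\end{enumerate}
On the affine hull of each polytope of $\Sigma$, the map $y\mapsto(a_i^\top\lambda_i(y))_{i\in E}$ is either onto or has a proper affine subspace as its range. Hence (i) holds for almost all $\varepsilon$. Property (ii) holds for all small $\varepsilon$. Indeed, suppose that $\varepsilon^s\to0$ and that points $y^s$ of the corresponding sets $X$ converge to $y$, with $T(y^s)=E$ fixed. At $y^s$ we have $\gamma_{i1}\le0$ for all $i$, the blocks outside $E$ are slack, and those in $E$ are tight. Thus $y\in X_E$, and (ii) follows by compactness.

Triangulate $\Sigma$ with mesh at most $c_k/(2L)$, in such a way that every function $a^\top\lambda_i(y)-\varepsilon_i$, $a\in\cA_i$, has constant sign ($-$, $0$ or $+$) on the relative interior of each simplex. Let $b_\sigma$ be the barycenter of a simplex $\sigma$, and $T_\sigma=T(b_\sigma)$. The status of each block is constant on the relative interior of $\sigma$, so $X$ is a subcomplex. By the two openness properties, $T_\tau\supseteq T_\sigma$ for every face $\tau$ of $\sigma$, and every block violated somewhere on $\sigma$ belongs to $T_\sigma$. By (i),
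\begin{equation}\label{dim}
 \dim\sigma\le k-|T_\sigma|\qquad\text{if }\sigma\subseteq X.
\end{equation}

\emph{Step 3: lifting the triangulation.} Let $U$ be the set of all $(y,d)\in\Sigma\times K$ such that $\nabla F_i(\xb)d=0$ for each block $i$ violated at $y$, and $Q_y(d)<0$ if $y\in X$. Put $U_\sigma=U\cap(\sigma\times K_{T_\sigma})$. Then $U_\tau\subseteq U_\sigma$ for faces $\tau$ of $\sigma$. By induction on $j=\dim\sigma$ we construct singular $j$-chains $z_\sigma$ in $U_\sigma$ with
\begin{equation}\label{chain}
 \partial z_\sigma=\sum_{\tau\text{ facet of }\sigma}z_\tau .
\end{equation}
For $j=0$, \eqref{chain} means that $z_\sigma$ has augmentation $1$. If $\sigma\subseteq X$, we also require $z_\sigma$ to lie in $\sigma\times N^{c_j}(b_\sigma,T_\sigma)$. This set is contained in $U_\sigma$, because $Q_y(d)\le-c_j+c_k/2<0$ on it.

By induction, the right-hand side of \eqref{chain} is a reduced cycle in $U_\sigma$. If $\sigma\subseteq X$, the mesh bound and $T_\tau\supseteq T_\sigma$ place this cycle in $\sigma\times N^{c_{j-1}/2}(b_\sigma,T_\sigma)$. Since $\sigma$ is convex, Step 1 together with (ii) and \eqref{dim} provides $z_\sigma$. If $\sigma\not\subseteq X$, the relative interior of $\sigma$ misses $X$, and its product with $K_{T_\sigma}$ lies in $U_\sigma$. Hence $U_\sigma$ is star-shaped about $(b_\sigma,0)$, and again the cycle bounds.

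\emph{Step 4: the contradiction.} The continuous map
\[
 \omega(y,d)=\Big(w(y),\ \sqrt{(-Q_y(d))^+}\;d\Big)
\]
sends $U$ into $\Omega$, and on $U$ we have
\[
 \varphi\big(y,\omega(y,d)\big)=-\big[(-Q_y(d))^+\big]^2-\sum_{i\in\cI}\lambda_i(y)^\top w_i(y)<0 .
\]
Let $Z\subseteq U$ be the union of the supports of all $z_\sigma$. It is compact and nonempty. Choose $R,\eta>0$ such that $\omega(Z)\subseteq\Omega_R$ and the last expression is less than $-\eta$ on $Z$. Let $\Psi$ be given by admissibility, let $\psi=\Psi\circ\omega:Z\to\Sigma$, and let $p(y,d)=y$. Then $\psi\ne p$ at every point of $Z$. Moreover, $\psi$ is null-homotopic, since it factors through $\Omega_R$.

The chain map $\sigma\mapsto p_\#z_\sigma$ preserves augmentation and is carried by the simplices themselves. By the acyclic carrier theorem \cite{Mun}, it induces the canonical isomorphism from simplicial to singular homology on every subcomplex. Put $z=\sum_{\dim\sigma=k}z_\sigma$, and identify $\Sigma$ with the standard sphere or ball by a homeomorphism.

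If $\Sigma$ is a sphere, then $z$ is a reduced cycle and $p_\#z$ generates $\widetilde H_k(\Sigma)$. Since $\psi\ne p$ everywhere, $\psi$ is homotopic to $-p$. So $\psi_\#z$ is not a boundary, although $\psi$ is null-homotopic.

If $\Sigma$ is a ball, then $\psi\ne p$ forces $k\ge1$. The cycle $\partial z$ lies over $\partial\Sigma$, and $p_\#\partial z$ generates $\widetilde H_{k-1}(\partial\Sigma)$. Over $\partial\Sigma$, the maps $p-s\psi$, $0\le s\le1$, have no zero. Hence $(p-\psi)_\#\partial z$ does not bound in $\R^k\setminus\{0\}$. But it bounds $(p-\psi)_\#z$ there. Both cases are impossible, which proves the lemma.
\end{proof}

\section{Relations between $M$-stationary and $S$-stationary points}\label{s4}

The case $K=\{0\}$ of Lemma~\ref{lem:top} is a first-order statement. Let
\[
 k_0=\dim\{(\lambda_i)_{i\in\cI}:(1,\lambda)\in\Lambda\}\le\delta .
\]

\begin{theorem}\label{th:first}
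The point $\xb$ is $B$-stationary if and only if every branch $\beta$ has a normal $\beta$-multiplier $y$ with $|\cE(y)|\le k_0$. For {\rm(MPSC)} and {\rm(MPCC)}, $y$ can be chosen to be an $M$-multiplier as well.
\end{theorem}

\begin{proof}
Sufficiency follows from Farkas' lemma. For necessity, choose a normal multiplier for each branch. Let $\Sigma$ be the image of their convex hull under $y\mapsto(\lambda_i)_{i\in\cI}$, and take $K=\{0\}$. Every $w\in\prod_i\cD_i$ lies in some branch, and the multiplier of that branch satisfies $\sum_i\lambda_i^\top w_i\le0$. So $\Sigma$ is admissible by Lemma~\ref{lem:poly}, and Lemma~\ref{lem:top} applies.
\end{proof}

Compared with the count that follows from \cite{Gfr}, no working set is needed, the branch is prescribed, and $k_0$ replaces $\delta$. For switching constraints the exceptional pairs can even be located in advance. For $J\subseteq\cI$ put
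\[
 \rho(J)=\dim\{(\lambda_i)_{i\in J}:\nabla F(\xb)^\top\lambda=0\}.
\]
Let $J^*$ be an inclusion-minimal minimizer of $\rho(J)-|J|$, and let $E^*=\cI\setminus J^*$. These sets are defined by $\nabla F(\xb)$ alone.

\begin{theorem}\label{th:core}
For {\rm(MPSC)} we have $|E^*|\le\delta$. For every objective $f$ for which $\xb$ is $B$-stationary, every branch $\beta$ has a normal $\beta$-multiplier $y$ with $\cE(y)\subseteq E^*$. In particular, if $E^*=\emptyset$, then $B$-stationarity implies $S$-stationarity.
\end{theorem}

\begin{proof}
Comparing $J^*$ with $\cI$ gives $|E^*|\le\rho(\cI)-\rho(J^*)\le\delta$. Regard $\mu_i$ and $\nu_i$ as affine functions on the nonempty affine space $\{\lambda:\nabla f(\xb)+\nabla F(\xb)^\top\lambda=0\}$. Let $\tilde\rho(J)$ be the dimension of the span of those with $i\in J$. Then $\rho\le\tilde\rho\le\rho+1$.

The Rado--Perfect theorem \cite{Per} states that the largest dimension spanned by a choice of one function from each pair $\{\mu_i,\nu_i\}$, $i\in J^*$, equals $\min_{J\subseteq J^*}\big(\tilde\rho(J)+|J^*\setminus J|\big)$. For $J\subsetneq J^*$, minimality of $J^*$ gives
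\[
 \tilde\rho(J)+|J^*\setminus J|\ge\rho(J)+|J^*\setminus J|\ge\rho(J^*)+1\ge\tilde\rho(J^*).
\]
Hence some choice spans all $\mu_i,\nu_i$ with $i\in J^*$. Let $\beta'$ be the branch that agrees with $\beta$ on $E^*$ and whose multipliers must make the chosen functions vanish. A normal $\beta'$-multiplier has $\mu_i=\nu_i=0$ for all $i\in J^*$, so it is also a $\beta$-multiplier.
\end{proof}

\section{Second-order necessary conditions}\label{s5}

If $\Gamma$ contains a line, the mere existence of a Fritz John multiplier for each critical direction may carry no information. The next lemma shows that at a local minimizer such multipliers can be chosen continuously, up to an arbitrarily small error.

\begin{lemma}\label{lem:sel}
Let $\xb$ be a local minimizer of {\rm(MPDC)} and let $K\subseteq\cC$ be a closed semialgebraic cone. Then $\Sigma=\{y\in\Gamma:\|y\|_\infty=1\}$ is admissible of dimension at most $\delta$.
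\end{lemma}

\begin{proof}
Assume $\xb=0$ and $f(0)=0$. Put $\Phi=(f,F)$, $B=\nabla\Phi(0)$ and $P=\R_-\times\cD_0\times\{0\}$. Then $\Gamma=\ker B^\top\cap P^\circ$ and $\Gamma^\circ=B\R^n+P$. For $u\in\R^{1+q}$, let $\Xi(u)$ be the least-norm solution $\xi$ of $B\xi+\Pi_{\Gamma^\circ}(u)\in P$, where $\Pi$ denotes Euclidean projection. The graph of $\Xi$ is a finite union of polyhedra, so $\Xi$ is Lipschitz continuous \cite{Rob}.

Fix $R>0$. For $\omega=(w,d)\in\Omega_R$ and $t>0$ define
\begin{align*}
 b(\omega)&=\tfrac12\nabla^2\Phi(0)(d,d)-(0,0,\tfrac12w),\\
 b_t(\omega,\xi)&=t^{-2}\big[\Phi(td+t^2\xi)-B(td+t^2\xi)\big]+(t,0,-\tfrac12w).
\end{align*}
Let $\xi$ range over the closed ball of radius $1+\max_{\Omega_R}\|\Xi\circ b\|$. As $t\to0$, $b_t$ converges uniformly to $b$, and its Lipschitz constant in $\xi$ tends to zero. For small $t$,
\begin{equation}\label{notin}
 B\xi+b_t(\omega,\xi)\notin P\qquad\text{for all such }\omega\text{ and }\xi .
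\end{equation}
Otherwise $x=td+t^2\xi$ would satisfy $f(x)\le t\nabla f(0)^\top d-t^3<0$, $F_0(x)\in t\nabla F_0(0)d+\cD_0\subseteq\cD_0$ and $F_i(x)=t\nabla F_i(0)d+\frac12t^2w_i$. The last vector lies in $\cD_i$, because both summands do and one of them is zero. This contradicts local optimality.

For small $t$, the contraction principle gives a solution $\xi_t(\omega)$ of $\xi=\Xi(b_t(\omega,\xi))$ that is continuous in $\omega$. Put $u_t(\omega)=b_t(\omega,\xi_t(\omega))$. By \eqref{notin} and the definition of $\Xi$, we have $u_t(\omega)\notin\Gamma^\circ$. Hence $\Pi_\Gamma(u_t(\omega))\ne0$, and
\[
 \Psi_t(\omega)=\Pi_\Gamma(u_t(\omega))/\|\Pi_\Gamma(u_t(\omega))\|_\infty
\]
is a continuous map into $\Sigma$ with $\Psi_t(\omega)^\top u_t(\omega)>0$. Now $\varphi(y,\omega)=2y^\top b(\omega)$ and $u_t\to b$ uniformly. So for any $\eta>0$ we get $\varphi(\Psi_t(\omega),\omega)\ge-\eta$ on $\Omega_R$ once $t$ is small.

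In particular $\Gamma\ne\{0\}$. Thus $\Sigma$ is a finite union of polytopes of dimension $\dim\Gamma-1\le\delta$. It is homeomorphic to a sphere if $\Gamma$ is a subspace, and to a ball otherwise.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\xb$ be a local minimizer of {\rm(MPDC)}. Let $\beta$ be a branch, and let $K$ be the critical cone $\cC$ or any closed semialgebraic subcone of it. Then there are a $\beta$-multiplier $y$ and a set $E$ with $\cE(y)\subseteq E\subseteq\cI$ such that
\[
 |E|+\ind(Q_y;K_E)\le\delta .
\]
For {\rm(MPSC)} and {\rm(MPCC)}, $y$ can be chosen to be an $M$-multiplier as well.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:top} to the set $\Sigma$ of Lemma~\ref{lem:sel}.
\end{proof}

If $\delta=0$, then $\alpha>0$, $E=\emptyset$ and $Q_y\ge0$ on $\cC$. This is $S$-stationarity with SSONC. If $K$ is a subspace, then $Q_y$ has at most $\delta-|E|$ negative eigenvalues on $K_E$.

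For general disjunctive sets, Theorem~\ref{th:main} does not assert that $y$ is an $M$-multiplier. On the critical subspace this can be achieved. We use a penalization argument in the spirit of \cite{Aru}, with an added concave term that limits the number of blocks that move.

\begin{theorem}\label{th:weak}
Let $\xb$ be a local minimizer of {\rm(MPDC)}, where the sets $\cD_i$, $i\in\cI$, may be arbitrary closed cones. Then there is an $M$-multiplier $y$ with
\[
 |\cE(y)|+\ind(Q_y;\widetilde{\cC})\le\delta .
\]
\end{theorem}

\begin{proof}
Assume $\xb=0$ and $f(0)=0$, and let $i$ range over $\cI\cup\{0\}$. For small $t>0$, minimize
\[
 \|r\|+\|x\|^4+\sum_i\Big(t\|u_i\|-\frac{\|u_i\|^2}{4t}\Big),\qquad r=\big(f(x)+t^5+s,\ F(x)-u\big),
\]
subject to $s\ge0$, $\|x\|\le t$, $u_i\in\cD_i$ and $\|u_i\|\le t^2$. A minimizer $(s^t,x^t,u^t)$ exists; denote its residual by $r^t$. The value at the origin is $t^5$, and the $i$th summand is at least $\frac34t\|u_i\|$. Hence $\|r^t\|\le t^5$, $\|x^t\|<t$ and $\|u_i^t\|<t^2$. Local optimality of $\xb$ gives $r^t\ne0$. Put $y^t=(\alpha^t,\lambda^t)=r^t/\|r^t\|$. Along a sequence $t\to0$ we may assume that $y^t\to y=(\alpha,\lambda)$ and that $E=\{i:u_i^t\ne0\}$ is constant.

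The first-order conditions in $s$ and $x$ give, in the limit, $\alpha\ge0$ and $\alpha\nabla f(0)+\nabla F(0)^\top\lambda=0$. For $i\notin E$, the condition in $u_i$ is $v^\top\lambda_i^t\le t\|v\|$ for all $v\in\cD_i$, so $\lambda_i\in\cD_i^\circ$. For $i\in E$, it gives $\dist(\lambda_i^t,\widehat{\cN}_{\cD_i}(u_i^t))\le t$, so $\lambda_i\in\cN_{\cD_i}(0)$. As $\cN_{\cD_0}(0)=\cD_0^\circ$, $y$ is an $M$-multiplier, and $\cE(y)\subseteq E$.

For $(d,\tau)\in\R^n\times\R^E$, move $x^t$ with velocity $d$, and move $u_i^t$ with velocity $\tau_iu_i^t/\|u_i^t\|$ for $i\in E$. This motion is feasible for small positive and negative times. Let $W^t$ be the subspace of those $(d,\tau)$ for which the velocity of $r\in\R^{1+q}$ is a multiple of $y^t$. Then $\dim W^t\ge n+|E|-q$. On $W^t$ the curvature of the norm contributes nothing, so nonnegativity of the second derivative gives
\[
 d^\top\nabla^2\big(\alpha^tf+(\lambda^t)^\top F\big)(x^t)\,d+12t^2\|d\|^2\ge\frac{\|\tau\|^2}{2t}.
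\]
Pass to a subsequence along which the $W^t$ have equal dimension and converge to a subspace $W$. Every $(d,\tau)\in W$ has $\tau=0$ and $Q_y(d)\ge0$. Also, $(\nabla f(0)^\top d,\nabla F(0)d)$ is both parallel and orthogonal to $y$, so $d\in\widetilde{\cC}$. Since $\dim\widetilde{\cC}=n-q+\delta$, the form $Q_y$ is nonnegative on a subspace of $\widetilde{\cC}$ of codimension at most $\delta-|E|$. Remark~\ref{rem:ind}(ii) finishes the proof.
\end{proof}

The first example shows that every division of $\delta$ between the two terms of \eqref{main} occurs.

\begin{example}\label{ex:sharp}
Let $l,m\ge0$. For $u,v\in\R^l$ and $a,b,z\in\R^m$, minimize $\sum_jz_j-\sum_iu_i$ subject to
\[
 u_i=v_i,\quad u_iv_i=0,\quad a_j,b_j\ge0,\quad a_j^2+4a_jb_j-2b_j^2\le z_j,\quad b_j^2+4a_jb_j-2a_j^2\le z_j .
\]
Feasibility forces $u=0$ and $z\ge0$, so the origin is a minimizer. Here $q=3l+4m$ and $\delta=l+m$. Every $M$-multiplier has $\alpha>0$, so let $\alpha=1$. Then $\mu_i+\nu_i=1$, and all $l$ pairs are exceptional. The two quadratic constraints carry weights $\theta_j$ and $1-\theta_j$ in $[0,1]$. On $\cC=\{u=v=0,\ z=0,\ a,b\ge0\}$ we have
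\[
 \tfrac12Q_y=\sum_j\big[(3\theta_j-2)a_j^2+4a_jb_j+(1-3\theta_j)b_j^2\big].
\]
For each $j$ the two diagonal coefficients lie in $[-2,1]$ and sum to $-1$. Decrease $a_j$ and $b_j$ at equal speed until one of them vanishes, and then shrink to zero each variable whose diagonal coefficient is nonnegative. Neither step increases $Q_y$. In the coordinates $a_j-b_j$, the negative set thus deformation retracts onto $(R_1\times\dots\times R_m)\setminus\{0\}$, where each $R_j$ is a line or a closed half-line. This set is contractible or homotopy equivalent to $S^{m-1}$. So the index is at least $m$ for every $M$-multiplier, and it equals $m$ when all $\theta_j=\frac12$. The same holds for the (MPCC) obtained by adding $u,v\ge0$.
\end{example}

\begin{remark}
For $l=0$ and $m=1$, the example satisfies the Mangasarian--Fromovitz condition, and hence constant rank of the subspace component, but no multiplier satisfies SSONC. Such failures are well known; see \cite{AHRS}. They show that the MPSC-PCRSC case of \cite[Corollary 5.1]{CLLZ} needs an additional hypothesis. We do not use that statement.
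\end{remark}

The second example explains why the index is defined by homology.

\begin{example}\label{ex:eig}
Let $m\ge1$, and let $V\subset\R^{2m}$ consist of the values at $1,\dots,2m$ of the polynomials of degree less than $m$. Then $\dim V=m$, and each nonzero vector of $V$ has more than $m$ nonzero entries. For large $M$, the form $\phi(u)=M\dist(u,V)^2-\|u\|^2$ is therefore nonnegative on vectors with at most $m$ nonzero entries. Hence the origin solves
\[
 \min z\quad\text{s.t.}\quad\phi(u)\le z,\quad\phi(v)\le z,\quad u_iv_i=0,\ \ i=1,\dots,2m .
\]
Here $\delta=1$, and every multiplier is an $S$-multiplier. Up to scaling, $Q_y=\theta\phi(u)+(1-\theta)\phi(v)$ with $\theta\in[0,1]$. This form is negative definite on $V\times\{0\}$ or on $\{0\}\times V$. So every multiplier has $m$ negative eigenvalues on the critical directions of some branch, and $m$ is arbitrary. In contrast, for $\theta=\frac12$ the negative set in $\cC$ splits into the disjoint, nonempty, relatively open parts where $\phi(u)<0$ and where $\phi(v)<0$. Thus $\ind(Q_y;\cC)=1$.
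\end{example}

\section{Exact penalty and normal multipliers}\label{s6}

We say that the penalty is \emph{exact} at $\xb$ if, for some $\kappa>0$, the point $\xb$ is a local minimizer of
\[
 f(x)+\kappa\dist(F(x),\cD).
\]
For (MPSC), this function coincides near $\xb$ with the penalty function of \cite[Section 6]{CLLZ}. It is exact at every local minimizer at which a local error bound holds. We first recall the standard directional consequence of exactness (cf.\ \cite{Bur}), with a short proof.

\begin{lemma}\label{lem:dir}
Let the penalty be exact at $\xb$ with parameter $\kappa$. If $d\in\cC$ and $\nabla F(\xb)d\in\cD_\beta$, then there is a normal $\beta$-multiplier $y$ with $\|\lambda\|\le\kappa$ and $Q_y(d)\ge0$.
\end{lemma}

\begin{proof}
For $\xi\in\R^n$ let $x(t)=\xb+td+\frac12t^2\xi$, $t\ge0$. Since $\cD_\beta$ is a convex cone containing $\nabla F(\xb)d$,
\[
 \dist(F(x(t)),\cD)\le\tfrac12t^2\dist\big(\nabla F(\xb)\xi+\nabla^2F(\xb)(d,d),\cD_\beta\big)+o(t^2).
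\]
The function $\kappa\dist(\cdot,\cD_\beta)$ is the support function of $\{\lambda\in\cD_\beta^\circ:\|\lambda\|\le\kappa\}$. Exactness and $\nabla f(\xb)^\top d\le0$ therefore give
\[
 \max_{\lambda\in\cD_\beta^\circ,\ \|\lambda\|\le\kappa}\Big[\big(\nabla f(\xb)+\nabla F(\xb)^\top\lambda\big)^\top\xi+Q_{(1,\lambda)}(d)\Big]\ge0\qquad\text{for all }\xi .
\]
By the minimax theorem, one $\lambda$ makes the bracket nonnegative for all $\xi$. This $\lambda$ has the required properties.
\end{proof}

For a cone $K\subseteq\cC$, define the linear map $\pi_K(y)=((\lambda_i)_{i\in\cI},Q_y|_K)$ and put
\[
 k(K)=\dim\pi_K(\Lambda)\le\dim\Lambda\le\delta .
\]
This number ignores any nonuniqueness of multipliers that affects neither the components $\lambda_i$, $i\in\cI$, nor the Hessian on $K$.

\begin{theorem}\label{th:pen}
Let the penalty be exact at $\xb$.
\begin{enumerate}
\item[\rm(i)] In Theorem~\ref{th:main}, $y$ can be chosen normal and such that $|E|+\ind(Q_y;K_E)\le k(K)$.
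\item[\rm(ii)] In Theorem~\ref{th:weak}, $y$ can be chosen normal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $\Sigma=\pi_K(\{y\in\Lambda:\|\lambda\|_\infty\le\kappa\})$ is a polytope of dimension at most $k(K)$. Let $\omega=(w,d)\in\Omega$. For each $i$, one of $w_i$ and $\nabla F_i(\xb)d$ is zero, so some piece $\cD_{i\beta'_i}$ contains both. Lemma~\ref{lem:dir} gives a normal $\beta'$-multiplier $y$ with $\pi_K(y)\in\Sigma$ and $Q_y(d)\ge0$. Since $\lambda_i^\top w_i\le0$ for all $i$, we have $\varphi(y,\omega)\ge0$. By Lemma~\ref{lem:poly}, $\Sigma$ is admissible. Apply Lemma~\ref{lem:top} and take a preimage in $\Lambda$ of the resulting point.

(ii) Replacing $F$ by $2\kappa F$, we may assume $\kappa=\frac12$. In the proof of Theorem~\ref{th:weak} we then have $f(x^t)\ge-\frac12\|F(x^t)-u^t\|\ge-\frac12t^5$. So the first entry of $r^t$ is at least $\frac12t^5\ge\frac12\|r^t\|$, and $\alpha\ge\frac12$.
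\end{proof}

Because the two terms share one bound, a failure of $S$-stationarity can force nonnegative curvature.

\begin{corollary}
Let the penalty for {\rm(MPSC)} or {\rm(MPCC)} be exact at $\xb$.
\begin{enumerate}
\item[\rm(i)] If $k(\cC)=0$, then every normal multiplier is an $S$-multiplier and satisfies SSONC.
\item[\rm(ii)] Suppose that every normal $M$-multiplier has at least $k(\cC)$ exceptional pairs, as is the case when $\delta=1$ and $\xb$ is not $S$-stationary. Then every branch $\beta$ has a normal $\beta$-multiplier $y$ that is an $M$-multiplier with exactly $k(\cC)$ exceptional pairs, and $Q_y(d)\ge0$ for all $d\in\cC_{\cE(y)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:pen}(i) with $K=\cC$. In both cases $E=\cE(y)$ has $k(\cC)$ elements, so the index is zero. In case (i), all normal multipliers have the same image under $\pi_{\cC}$.
\end{proof}

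\section{Conclusion}

At every local minimizer of (MPSC) or (MPCC), one $M$-multiplier satisfies the sharp inequality \eqref{main}, and this multiplier can be taken normal when the penalty is exact. This gives second-order necessary conditions at $M$-stationary points, as requested in \cite{CLLZ}, without $S$-stationarity, constant rank or arc assumptions. For general (MPDC) we obtained the inequality on the critical cone with a branch multiplier, and on the critical subspace with an $M$-multiplier. We do not know whether the critical cone version always holds with an $M$-multiplier. It would also be useful to find algorithms whose limit points satisfy \eqref{main}.

\end{document}
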